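# Minimax Service Rate Policies for Queues with Strategic Customers and Unknown Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the service rate of a single server Markovian queue should depend on the queue length when customers decide whether to join, no fee is charged, and demand is unknown. The social cost consists of waiting costs at a common rate, rewards lost through balking, and a smooth convex operating cost $c$. When $c'(s)/s$ is nondecreasing, we find the smallest factor $\gamma(c)$ such that, for each waiting cost rate, some policy keeps every equilibrium within that factor of optimal central control. The factor is finite exactly when $c(2s)/c(s)$ is bounded. One explicit nondecreasing policy then attains it for all arrival rates, reward distributions and levels of information on the current queue length. The matching lower bound holds even with a known arrival rate and identical, fully informed customers. For quadratic costs the factor is $(3+\sqrt5)/2$. For quadratic costs we also treat parallel queues with arbitrary fixed arrival times, where the best factor that a nondecreasing policy can guarantee over all levels of information is $3+2\sqrt2$.

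## 1 Introduction

A manager who speeds up a congested server pays for shorter delays. If customers are strategic, part of this benefit disappears. Faster service attracts customers who would otherwise have balked, and they ignore both the operating cost and their effect on others. When no fee is charged, the service policy must therefore process the demand and also limit it.

Burnetas and Dimitrakopoulos (2017) analyze the customers' side of this problem. For a given nondecreasing policy in an observable queue, they characterize the threshold equilibria and show that there can be many. They close by posing the manager's problem, in a version with two speeds: attach costs to the policy and optimize it against the equilibrium response. Two features make this difficult. The manager cannot predict which equilibrium will be played, and the response depends on rewards that she may not know.

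We solve a minimax form of this problem over all policies that depend on the queue length. The manager knows the operating cost $c$ and the waiting cost rate $C$. A policy is judged by the ratio of its equilibrium social cost to the cost of a fully informed planner who controls both admissions and speed. We take the worst case over arrival rates, reward distributions, information on the queue length, and equilibria.

Let $z$ be the smallest number in $[0,1]$ such that $c(zs)\ge(1-z)c(s)$ for all $s$. Suppose that $z<1$ and that $c'(s)/s$ is nondecreasing, as for quadratic and cubic costs. We prove that the rates defined by

$$\mu_n\,c'(z\mu_n)=Cn$$

guarantee the ratio $1/(1-z)$. No smaller ratio can be guaranteed for all $C$, and for power costs none can be guaranteed for any $C$. For these power costs, every nondecreasing policy with the same guarantee is asymptotically equal to this one. Without the condition on $c'(s)/s$, we determine the best ratio within a factor of two.

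The main obstacle is that a customer's delay depends on those who join behind her. A customer in position $n$ may expect to wait much longer than $n/\mu_n$. We show that the stationary average of this delay is nevertheless at most that of $n/\mu_n$, whatever the joining probabilities. This inequality lets us treat all equilibria without computing any. Its proof uses the birth-and-death structure. For parallel queues with arbitrary arrival times and quadratic costs, a different argument gives a second, larger, sharp constant.

Strategic joining goes back to Naor (1969) and Edelson and Hildebrand (1975); see Hassin and Haviv (2003). Dimitrakopoulos and Burnetas (2016) compare equilibrium and optimal joining in an unobservable queue under a given two-speed policy. Haviv and Roughgarden (2007) and Gilboa-Freedman et al. (2014) study the inefficiency of equilibria at fixed service rates. George and Harrison (2001) optimize rates for a given demand, and Ata and Shneorson (2006) optimize rates together with state-dependent prices for a known demand model.

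In the speed scaling literature, rules that make the operating cost proportional to the number of jobs are known to be robust when jobs make no decisions (Albers and Fujiwara, 2007; Andrew et al., 2010). Khanna (2026) gives recent guarantees for centrally controlled stochastic networks. Strategic variants concern load balancing (Chen and Li, 2015) and monetary cost sharing (Dürr et al., 2015).

We borrow several ideas from algorithmic game theory. Choosing a service rule to improve the worst equilibrium is the approach of Christodoulou et al. (2009). Our upper bounds follow the smoothness and duality pattern of Roughgarden (2015), Kulkarni and Mirrokni (2015) and Anand et al. (2012). Blum et al. (2011) and Huang and Kim (2015) post prices equal to the marginal cost of a rescaled quantity. Here delay plays the role of the price and is itself a social cost. Our two quadratic constants also occur in weighted congestion games (Awerbuch et al., 2005) and greedy load balancing (Awerbuch et al., 1995). Those results evaluate a given rule in models without queue dynamics. Our contribution is an exact guarantee for the stochastic queue at every load, with lower bounds that range over policies.

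Section 2 describes the model, and Section 3 proves the delay inequality. Sections 4 and 5 give the upper and lower bounds. Section 6 treats power costs, Section 7 treats parallel queues, and Section 8 concludes.

## 2 Model Description

Potential customers arrive at a single FCFS server according to a Poisson process of rate $\lambda$. Service requirements are independent and exponential with mean one. A *policy* is a sequence of positive rates $\mu_1,\mu_2,\ldots$, where $\mu_n$ is used when $n$ customers are present. We put $\mu_0=0$.

Working at rate $s$ costs $c(s)$ per unit time. Throughout, $c$ is convex and continuously differentiable on $[0,\infty)$, with $c(0)=0$ and $c(s)>0$ for $s>0$. A customer who joins incurs a cost $C>0$ per unit time until departure and cannot renege.

Customers have independent, identically distributed types. A type specifies a service reward $R\ge0$, with $\mathbb ER<\infty$. It also specifies, for each $n$, the distribution of a signal that the customer receives if she finds $n$ customers present. This includes full information, no information, announced ranges and noisy observations. We call $\lambda$ together with the type distribution an *environment*.

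A stationary strategy gives each type a probability $p_n$ of joining in state $n$. The queue length is then a birth-and-death process with birth rates $\lambda_n=\lambda\,\mathbb Ep_n$. Let $W(n)$ be the expected sojourn time of a customer who joins in state $n$. A strategy is an *equilibrium* if the process has a stationary distribution $\pi$ and every type responds optimally to its signal, given $\pi$ and $W$. The recurrent class equilibria of Burnetas and Dimitrakopoulos (2017) are included.

The social cost per unit time is $K=CL+B+Q$, where

$$L=\sum_n n\pi_n,\qquad B=\lambda\,\mathbb E\Big[R\sum_n\pi_n(1-p_n)\Big],\qquad Q=\sum_n\pi_nc(\mu_n).$$

The social net benefit is $\lambda\mathbb ER-K$, so minimizing $K$ maximizes welfare. As in selfish routing, our ratios refer to costs.

Let $K^*$ be the infimum of the long-run expected average cost over all nonanticipating controls of admissions and speed, starting from an empty system. The planner knows the environment and observes every reward.

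Finally, define

$$z=\min\{x\in[0,1]:\ c(xs)\ge(1-x)c(s)\text{ for all }s\ge0\},\qquad \gamma=\gamma(c)=\frac1{1-z}.\tag{1}$$

Convexity gives $c(xs)\le xc(s)$, so $z\ge1/2$.

The constant $\gamma$ is finite if and only if $c(2s)/c(s)$ is bounded. Indeed, if this ratio is at most $\kappa$, then $\kappa\ge2$ and $x=1-1/\kappa$ satisfies the condition in (1). Conversely, if $z<1$ and $z^j\le1/2$, then $c(2s)\le\gamma^jc(s)$.

## 3 Equilibrium Analysis

For $0\le k\le m$, let $T(k,m)$ be the expected time until the $k$-th departure, starting with $m$ customers. Put $V_m=T(m,m)$, so that $V_0=0$ and $W(n)=V_{n+1}$. First-step analysis, as in Burnetas and Dimitrakopoulos (2017), gives

$$1=\lambda_m\,[T(k,m)-T(k,m+1)]+\mu_m\,[T(k,m)-T(k-1,m-1)],\qquad 1\le k\le m.\tag{2}$$

Write

$$\ell_0=0,\qquad \ell_n=\frac n{\mu_n}\quad(n\ge1),\qquad y_n=\ell_n+\frac1{\mu_{n+1}}\quad(n\ge0).$$

The following result requires no equilibrium condition and no monotonicity of the birth rates.

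**Proposition 1.** *Let $\mu$ be nondecreasing with $\lim_n\mu_n>\lambda$, and let $\lambda_n\in[0,\lambda]$ be arbitrary. Then*

$$\sum_n\pi_nV_n\le\sum_n\pi_n\ell_n\qquad\text{and}\qquad\sum_n\pi_nW(n)\le\sum_n\pi_ny_n .$$

**Proof.** All sums converge, since $\pi$ decays at least geometrically and $T(k,m)\le k/\mu_1$.

We first show that $T(k,m+1)\le T(k,m)$. Couple two queues that start from $m+1$ and $m$. While their lengths differ, let their arrivals be independent, and let every departure from the shorter queue be accompanied by one from the longer. This is possible because $\mu$ is nondecreasing. Once the lengths agree, let the queues move together. The lengths cannot cross without meeting, so the first queue has always had at least as many departures. This proves the claim.

Equation (2) with $k=m$ now gives

$$V_m\le V_{m-1}+1/\mu_m.\tag{3}$$

Let $A_0=0$ and $A_m=\sum_{k=1}^m[T(k,m)-T(k,m+1)]\ge0$. This is the total time that $m$ customers save when one more joins behind them. Summing (2) over $k$ yields

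$$m=\lambda_mA_m+\mu_m(V_m-A_{m-1}).$$

Put $J_m=\pi_m\lambda_mA_m\ge0$. Since $\pi_m\mu_m=\pi_{m-1}\lambda_{m-1}$, we obtain $\pi_m(m-\mu_mV_m)=J_m-J_{m-1}$. Dividing by $\mu_m$ and summing by parts,

$$\sum_{m=1}^N\pi_m(\ell_m-V_m)=\frac{J_N}{\mu_N}+\sum_{m=1}^{N-1}J_m\Big(\frac1{\mu_m}-\frac1{\mu_{m+1}}\Big)\ge0.$$

Letting $N\to\infty$ proves the first inequality. The second follows from (3). ∎

We use only one property of an equilibrium: no type would gain by always joining or by always balking. Thus, for every type,

$$\sum_n\pi_n\,[p_nCW(n)+(1-p_n)R]\le\min\Big\{R,\ C\sum_n\pi_nW(n)\Big\}.$$

Define $\phi(y)=\lambda\,\mathbb E\min\{R,y\}$, which is nondecreasing and subadditive. Average over types, and apply Little's law and Proposition 1. Under the assumptions of that proposition, every equilibrium satisfies

$$CL+B\le\phi\Big(C\sum_n\pi_ny_n\Big).\tag{4}$$

## 4 A service rate policy for unknown demand

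Assume that $\gamma<\infty$. The function $s\mapsto sc'(zs)$ increases continuously and strictly from $0$ to $\infty$. Hence

$$\mu_n^*\,c'(z\mu_n^*)=Cn\tag{5}$$

defines an increasing, unbounded policy that does not depend on the environment.

Dividing all costs and rewards by $C$ changes neither $z$, $\mu^*$ nor $K/K^*$. In the lemmas and proofs of this section we therefore take $C=1$, and we write $\mu=\mu^*$. Let

$$c^*(y)=\sup_{s\ge0}\{sy-c(s)\},\qquad \psi(y)=\max\{0,c^*(y)-1\}.$$

Both functions are convex. We first bound the planner's cost from below.

**Lemma 1.** *For every $y\ge0$, $\ \phi(y)\le K^*+\psi(y)$.*

**Proof.** Assume $\psi(y)<\infty$, and take a control with finite average cost. Let $X_t$ be its queue length and $D_t$ its number of departures by time $t$. Each arrival has been rejected, has departed, or is still present. Therefore

$$t\phi(y)\le\mathbb E[\text{rewards lost by time }t]+y\,\mathbb ED_t+y\,\mathbb EX_t.$$

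When $X_t\ge1$ and the speed is $s$, departures occur at rate $s$, and $sy\le c(s)+X_t+\psi(y)$. Hence

$$t\phi(y)\le\mathbb E[\text{total cost by time }t]+t\psi(y)+y\,\mathbb EX_t.$$

Finite average cost implies $\liminf_t\mathbb EX_t/t=0$. Divide by $t$ and pass to the limit along a suitable sequence. ∎

By (5), $\ell_n=c'(z\mu_n)$ for $n\ge1$. Thus $\ell_n$ is nondecreasing, and the supremum defining $c^*(\ell_n)$ is attained at $z\mu_n$. From (1),

$$c^*(\ell_n)=zn-c(z\mu_n)\le zn-(1-z)c(\mu_n),\qquad n\ge0.\tag{6}$$

In particular $c^*(\ell_1)<1$, so $\psi(\ell_1)=0$.

Inequality (4) involves $y_n$, whereas (6) involves $\ell_n$. The next lemma shows that the waiting cost of the planner's customer in service covers the difference.

**Lemma 2.** *If $c'(s)/s$ is nondecreasing, then $\psi(y_n)\le c^*(\ell_n)$ for all $n\ge0$.*

**Proof.** For $n=0$ we have $y_0=\ell_1$, and both sides vanish.

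Let $n\ge1$. The assumption makes $c'$ an increasing bijection of $[0,\infty)$, and its inverse $\sigma$ is the derivative of $c^*$. The function $\sigma$ is nondecreasing, $\sigma(y)/y$ is nonincreasing, and $\sigma(\ell_n)=z\mu_n$. Put

$$t=\frac{\mu_{n+1}}{\mu_n}\ge1,\qquad f(u)=\frac{\sigma(u/\mu_{n+1})}{z\mu_{n+1}}.$$

Then $f(nt)=1/t$ and $f(n+1)=1$. Since $\ell_n\le\ell_{n+1}$, we have $nt\le n+1$. Comparing $f(u)/u$ at these two points gives $nt^2\le n+1$. Thus

$$nt\le nt^2\le n+1\le nt+1.$$

On the three intervals between these points, $f(u)$ is at most $u/(nt^2)$, $1$ and $u/(n+1)$, respectively. Consequently

$$c^*(y_n)-c^*(\ell_n)=z\int_{nt}^{nt+1}f(u)\,du\le z\Big[1-\frac{n(t-1)^2}2+\frac{n^2(t-1)^2}{2(n+1)}\Big]\le1.$$

Since $c^*(\ell_n)\ge0$, the lemma follows. ∎

**Theorem 1.** *Suppose that $\gamma<\infty$ and that the policy $\mu^*$ is used. In every environment, every equilibrium satisfies:*

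*i. $K\le\gamma K^*$, if $c'(s)/s$ is nondecreasing;*

*ii. $K\le2\gamma K^*$, without that assumption.*

**Proof.** i. Apply (4), Lemma 1, Jensen's inequality, Lemma 2 and (6), in that order:

$$L+B\le K^*+\sum_n\pi_n\psi(y_n)\le K^*+zL-(1-z)Q.$$

Hence $(1-z)K\le(1-z)(L+Q)+B\le K^*$.

ii. We have $y_n\le\ell_n+\ell_1$. Subadditivity of $\phi$, two applications of Lemma 1, and $\psi\le c^*$ give

$$L+B\le\phi\Big(\sum_n\pi_n\ell_n\Big)+\phi(\ell_1)\le2K^*+\sum_n\pi_nc^*(\ell_n).$$

We conclude from (6) as before. ∎

The planner can reproduce any equilibrium of any policy. The same guarantees therefore hold against a manager who tailors her policy to the environment and selects the best equilibrium.

Burnetas and Dimitrakopoulos (2017) assume bounded rates. Such rates suffice if an upper bound on $\lambda$ is known.

**Corollary 1.** *Let $\gamma<\infty$, and let $M$ satisfy $zMc'(zM)-c(zM)\ge C$. Then Theorem 1 holds for the policy $\min\{\mu_n^*,M\}$ in all environments with $\lambda\le zM$.*

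**Proof.** Replace $c^*(y)$ by $\max_{0\le s\le zM}\{sy-c(s)\}$. This function agrees with $c^*$ up to $y=c'(zM)$, where its value is at least one, and then has slope $zM$. The slope of $\phi$ is at most $\lambda\le zM$, so Lemma 1 still holds.

For the truncated policy, $\ell_n$ is nondecreasing and the maximum at $y=\ell_n$ is attained at $z\mu_n$. This gives (6). The proof of Lemma 2 applies with $\min\{\sigma,zM\}$ in place of $\sigma$. Finally, (4) applies because $M>\lambda$. ∎

## 5 Pure threshold strategies and the lower bound

In this section customers are identical and observe the queue length. The policy is any positive sequence, and it may depend on $\lambda$. Under the *threshold strategy* $N$, a customer joins exactly when fewer than $N$ customers are present.

Burnetas and Dimitrakopoulos (2017, Proposition 1) use a coupling to show that, under a threshold strategy and a nondecreasing policy, delay increases with the observed queue length. We need this for arbitrary policies.

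**Lemma 3.** *Under any policy and any threshold $N\ge1$, the sequence $V_n$ is strictly increasing. Hence $N$ is an equilibrium when $R=CV_N$.*

**Proof.** Let $d(k,m)=T(k,m)-T(k-1,m-1)$. We have $d(1,m)>0$, and $d(k,m)=1/\mu_m$ for $m\ge N$. For $2\le k\le m<N$, subtract (2) at $(k-1,m-1)$ from (2) at $(k,m)$:

$$(\lambda+\mu_m)\,d(k,m)=\lambda\,d(k,m+1)+\mu_{m-1}\,d(k-1,m-1).$$

Induction upwards in $k$ and downwards in $m$ gives $d>0$. In particular, $V_m-V_{m-1}=d(m,m)>0$. If $R=CV_N$, then $CW(n)\le R$ exactly when $n<N$. ∎

We next find a reward at which almost everyone joins, but waiting consumes almost all of the customers' benefit.

**Proposition 2.** *Fix a policy, $\lambda>0$ and $\varepsilon\in(0,1)$. For every $R$ and every $x\in(0,1]$,*

$$K^*\le(1-x)\lambda R+c((x+\varepsilon)\lambda)+C/\varepsilon.\tag{7}$$

*Moreover, either $K/K^*$ is unbounded over rewards and threshold equilibria, or some reward $R$ has a threshold equilibrium with*

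$$K\ge\lambda R+c((1-\varepsilon)\lambda)-C/\varepsilon.\tag{8}$$

**Proof.** For (7), admit each arrival with probability $x$ and serve at the constant rate $(x+\varepsilon)\lambda$. The mean queue length is $x/\varepsilon$.

Now put $\rho_n=\lambda^n/(\mu_1\cdots\mu_n)$, $S_n=\sum_{i=0}^n\rho_i$ and $b_n=\rho_n/S_n$. Thus $b_n$ is the balking probability under threshold $n$, and $b_0=1$. Suppose that $b_n>\varepsilon$ for all $n<N$. Then $S_{n-1}\le(1-\varepsilon)S_n$ for $1\le n<N$. Under threshold $N$ it follows that

$$N-L=\sum_{n<N}S_n/S_N\le1/\varepsilon.\tag{9}$$

If $b_n>\varepsilon$ for every $n$, the equilibria of Lemma 3 have $L\to\infty$ as $N\to\infty$. By (7) with $x=1$, $K^*$ stays bounded. This is the first alternative.

Otherwise, let $N$ be the first index with $b_N\le\varepsilon$, and take $R=CV_N$. The throughput is $\theta=\lambda(1-b_N)\ge(1-\varepsilon)\lambda$. We claim that

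$$L\le\theta V_N\le N.\tag{10}$$

The first inequality follows from Little's law and Lemma 3.

For the second, let $u(n)=\sum_{i<n}(1-b_N/b_i)$. By the choice of $N$, this function is nondecreasing on $\{0,\ldots,N\}$. Let $X_t$ be the queue length and $D_t$ the number of departures. In state $n\le N$, the drift of $D_t+u(X_t)$ is

$$\lambda\Big(1-\frac{b_N}{b_n}\Big)+\mu_n\frac{b_N}{b_{n-1}},$$

with the second term absent for $n=0$. Since $\mu_n/b_{n-1}=\lambda(1/b_n-1)$, the drift equals $\theta$ in every state. Start in state $N$ and stop at the time $\tau$ of the $N$-th departure. Optional stopping gives

$$\theta V_N=N+\mathbb Eu(X_\tau)-u(N)\le N,$$

which proves (10).

By (9) and (10), $CL\ge\theta R-C/\varepsilon$. Also $B=(\lambda-\theta)R$, and $Q\ge c(\theta)$ by Jensen's inequality. Adding these proves (8). ∎

**Theorem 2.** *Let $1\le\gamma'<\gamma\le\infty$. There are $\lambda>0$ and $C_0>0$ with the following property. For every $C\le C_0$ and every policy, some reward $R$ has a pure threshold equilibrium with $K>\gamma'K^*$. If $c(s)=as^\alpha$ with $\alpha\ge1$, the same holds for every fixed $C$ and all sufficiently large $\lambda$.*

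**Proof.** Choose $x\in(0,z)$ with $1/(1-x)>\gamma'$. By (1), there is a $\lambda$ with $c(x\lambda)<(1-x)c(\lambda)$. Taking first $\varepsilon$ and then $C$ small enough, we obtain

$$c((x+\varepsilon)\lambda)+C/\varepsilon\le(1-x)\,[c((1-\varepsilon)\lambda)-C/\varepsilon].$$

For a power cost, this inequality also holds with $C$ fixed, $\varepsilon$ small and $\lambda$ large. By Proposition 2, either the ratio is unbounded or some equilibrium has $K^*\le(1-x)K$. ∎

When $c'(s)/s$ is nondecreasing, Theorems 1 and 2 give the value of the manager's problem:

$$\sup_{C>0}\ \inf_{\text{policies}}\ \sup_{\text{environments, equilibria}}\ \frac K{K^*}=\gamma(c).\tag{11}$$

The value is the same if the manager is told $\lambda$, and if customers are known to be identical and fully informed. For other convex costs, it lies between $\gamma(c)$ and $2\gamma(c)$. In particular, it is infinite for $c(s)=e^s-1$.

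Some assumption beyond convexity is needed in Theorem 1(i). Take $c(s)=s$ and $C=1$, so that $\gamma=2$ and $K^*\le\lambda\min\{R,1\}$. Suppose that a nondecreasing policy guarantees the ratio 2 in all environments.

With no information and $\lambda<\mu_1$, joining by all is an equilibrium for $R=L/\lambda$. Its cost is $\lambda(R+1)$, so the guarantee forces $R=1$. Thus $\sum_n\rho_n(n-\mu_n)=0$ for all small $\lambda$, and $\mu_n=n$. Now take full information, threshold 4 and $R=V_4$, which tends to $25/12>2$ as $\lambda\to0$. For small $\lambda$ we get $K=2\theta+R(\lambda-\theta)>2\lambda\ge2K^*$, a contradiction.

## 6 Power operating costs

Let $c(s)=as^\alpha$ with $\alpha\ge2$. Then $z^\alpha=1-z$, and (5) becomes

$$c(\mu_n^*)=\frac{\gamma-1}{\alpha}\,Cn.$$

The manager spends a fixed fraction of the current waiting cost on service. Table 1 lists the constants. For $\alpha=2$ we have $\gamma=(3+\sqrt5)/2$.

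| $\alpha$ | $z$ | $\gamma$ | $(\gamma-1)/\alpha$ |
|---|---|---|---|
| 2 | 0.618 | 2.618 | 0.809 |
| 3 | 0.682 | 3.148 | 0.716 |
| 4 | 0.724 | 3.630 | 0.657 |

*Table 1: The optimal ratio and spending fraction for power costs.*

For long queues, this rule is the only one that works.

**Proposition 3.** *Let $c(s)=as^\alpha$ with $\alpha\ge2$. Suppose that a nondecreasing policy $\mu$ satisfies $K\le\gamma K^*$ in every pure threshold equilibrium, for all $\lambda$ and $R$. Then $\mu_n/\mu_n^*\to1$.*

**Proof.** Take $C=1$, let $\lambda\to\infty$, and put $\varepsilon=\lambda^{-1/2}$. The first alternative of Proposition 2 is excluded. Let $N$ and $R$ be as in its proof, and put $\kappa=\lambda R/c(\lambda)$. For each fixed $x\in(0,1]$, inequalities (7), (8) and $(1-z)K\le K^*$ give

$$\kappa(x-z)\le x^\alpha-z^\alpha+o(1).$$

Letting $x$ approach $z$ from each side shows that $\kappa\to\alpha z^{\alpha-1}$. By (9) and (10), $N\sim\lambda R\sim\lambda c'(z\lambda)$.

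We have $\mu_N\ge\theta\ge(1-\varepsilon)\lambda$. With $j=\lceil1/\varepsilon\rceil=o(N)$, we also have $\mu_{N-j}<\lambda$. Otherwise $\rho_{N-j}\ge\cdots\ge\rho_{N-1}$, so $b_{N-1}\le1/j\le\varepsilon$, contrary to the choice of $N$.

Fix $\delta\in(0,1)$ and let $n$ be large. The choice $\lambda=(1-\delta)\mu_n^*$ gives $N\le n$, and the choice $\lambda=(1+\delta)\mu_n^*$ gives $N-j\ge n$. Hence $1-\delta-o(1)\le\mu_n/\mu_n^*\le1+\delta$. ∎

## 7 Parallel queues with arbitrary arrival times

We now drop the Poisson assumption and let customers choose among queues. The operating cost is quadratic, and we choose units so that $c(s)=s^2$ and $C=1$.

An *instance* has finitely many initially empty FCFS queues, each operated under the policy $\mu$. It has finitely many customers with fixed arrival times $t_i$, and simultaneous arrivals decide in a fixed order. Customer $i$ incurs a finite cost $r_{i0}\ge0$ if she balks. If she joins queue $j$, she incurs her waiting cost and an access cost $r_{ij}\in[0,\infty]$.

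These data are known to the customers and the planner. The instance also specifies what each customer observes about the history of decisions and departures, which may be everything or nothing.

For a Nash equilibrium, write $K=F+B+Q$. Here $F$ is the expected total waiting cost, $B$ the expected total balking and access cost, and $Q$ the expected total operating cost. Let $K^*$ be the infimum of expected total cost over nonanticipating assignments and speeds. Put

$$G_0=0,\qquad G_n=\sum_{m=1}^n1/\mu_m.$$

**Theorem 3.** *Let $c(s)=s^2$ and $C=1$.*

*i. Under $\mu_n=\sqrt{(1+\sqrt2)\,n}$, every equilibrium of every instance satisfies $K\le(3+2\sqrt2)K^*$.*

*ii. For every nondecreasing policy and every $\gamma'<3+2\sqrt2$, some instance with unobservable queues has a pure equilibrium with $K>\gamma'K^*$.*

**Proof of (i).** Write $\mu_n=\sqrt{n/\kappa}$ with $\kappa=\sqrt2-1$. Let $X_j(t)$ be the right-continuous equilibrium length of queue $j$, and define

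$$\omega_j(t)=\mathbb E\,G_{X_j(t)+1},\qquad \eta_j(t)=\mathbb E\,\frac{\mu_{X_j(t)}}{\mu_{X_j(t)+1}}\le\mathbb P(X_j(t)\ge1).$$

Between arrival times $\omega_j'=-\eta_j$, and all jumps of $\omega_j$ are upward.

While a customer is in position $m$, the rate is at least $\mu_m$. A customer who joins behind $n$ others therefore expects to wait at most $G_{n+1}$, whatever later customers do. Hence the equilibrium cost of customer $i$ is at most $r_{i0}$, and at most $r_{ij}+\omega_j(t_i)$ for each $j$. These bounds are deterministic, so we may apply them to the planner's random choice for $i$.

Take a control with finite cost $K'$, balking and access cost $B'$, queue lengths $Y_j$ and speeds $s_j$. If it sends customer $i$ to queue $j$ and she leaves at time $d_i$, then

$$\omega_j(t_i)\le\omega_j(d_i)+\int_{t_i}^{d_i}\eta_j(t)\,dt.$$

Sum over customers, and use the fact that a busy queue $j$ has departure rate $s_j$. This gives

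$$F+B\le B'+\sum_j\mathbb E\int\mathbf 1\{Y_j\ge1\}\,(s_j\omega_j+\eta_jY_j)\,dt.\tag{12}$$

We have $G_1^2/4\le1$, and induction gives $G_{n+1}\le2\sqrt{\kappa n}$ for $n\ge1$. By Jensen's inequality, $\omega_j^2/4\le\kappa\,\mathbb EX_j+\mathbb P(X_j=0)$. When $Y_j\ge1$, it follows that

$$s_j\omega_j+\eta_jY_j\le s_j^2+\omega_j^2/4+Y_j-(1-\eta_j)\le s_j^2+Y_j+\kappa\,\mathbb EX_j.$$

Substituting in (12) gives $(1-\kappa)F+B\le K'$. Since $Q=F/\kappa$,

$$K\le\frac{1+1/\kappa}{1-\kappa}\,K'=(3+2\sqrt2)K'.\qquad∎$$

For the lower bound, customers arrive in groups, and a planner spreads them over time. As in the load balancing constructions of Caragiannis et al. (2011), the alternatives link resources of different sizes. An inequality of Hilbert type makes the construction work for every nondecreasing policy.

**Proof of (ii).** Suppose that $K\le\gamma'K^*$ in all pure equilibria with unobservable queues. Below, the constants in $O(\cdot)$ and $\asymp$ depend only on the policy.

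*Step 1: the size of the rates.* Let $n$ customers with very large balking costs arrive together at one queue. Then $K=\sum_{m\le n}(m/\mu_m+\mu_m)$, while the rates $\sqrt m$ give $K^*\le2n^{3/2}$. Monotonicity, applied with $n$ and with $2n$ customers, yields $\mu_n\asymp\sqrt n$.

For integers $u\ge0$, let $n_u=\min\{n:G_n\ge u\}$. For $u\ge1$, put $m_u=n_u-n_{u-1}$. Then $u\le G_{n_u}\le u+1/\mu_{n_u}$, so $n_u\asymp u^2$ and $m_u\le\mu_{n_u}+1=O(u)$. By the Cauchy–Schwarz inequality,

$$m_u^2\le\Big(1+\frac1{\mu_{n_u}}\Big)\sum_{n_{u-1}<n\le n_u}\mu_n\le m_u+\sum_{n_{u-1}<n\le n_u}\mu_n.\tag{13}$$

*Step 2: the instance.* Let $h=\lceil1+1/\mu_1\rceil$. Fix a rational $x\in(0,1)$ and integers $H>J>2h$. Put

$$\nu_g=g^{-3}-(g+1)^{-3}\quad(g\ge1),\qquad \bar\nu_g=\nu_g\quad(g<J),\qquad \bar\nu_J=J^{-3}.$$

Choose $D$ so that all the numbers $D\bar\nu_g$ and $xD\bar\nu_g$ are positive integers.

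At each time $t=1,\ldots,H$ and for each $g\le J$, there arrive $D\bar\nu_g$ groups of *class* $g$. Such a group has $n_g$ customers and its own new queue, which its members may use at no access cost. Consider the profile in which everyone joins her own group's queue.

A customer with $i$ members behind her has expected delay $G_{n_g}-G_i$. Set her balking cost equal to this delay. If $n_{u-1}\le i<n_u$, say that she has *level* $w=g-u$. Her expected delay is then at most $w+h$.

For $1\le w\le g-h-1$, say that a queue of class $g$ is *at level* $w$ when $g-w-h$ time units have passed since its group arrived. At each integer time $t\in(J,H]$, exactly $D(w+h+1)^{-3}$ queues are at level $w$, for $1\le w\le J-h-1$.

At each such time, select a fraction $x$ of the arriving groups of each class $g\le J-h$. Call their members of positive level *flexible*. Give each flexible customer free access to one queue that is currently at her level, spreading these customers as evenly as possible. All other access costs are infinite.

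The profile is an equilibrium. In a queue that receives no further customers, $\mathbb EG_{X(t)}$ decreases at rate at most one. A customer who deviates to a queue of class $g$ at level $w$ therefore expects to wait at least

$$G_{n_g}-(g-w-h)\ge w+h.$$

The equilibrium cost is $K=DH(F_0+Q_0)$, where

$$F_0=\sum_{g\le J}\bar\nu_g\sum_{n\le n_g}\frac n{\mu_n},\qquad Q_0=\sum_{g\le J}\bar\nu_g\sum_{n\le n_g}\mu_n.$$

Both inner sums are of order $g^3$, so $F_0+Q_0\to\infty$ as $J\to\infty$. Changing the order of summation and using (13),

$$\sum_{u\le J}m_u^2u^{-3}\le Q_0+O(1).\tag{14}$$

*Step 3: the planner.* The planner sends every flexible customer to her alternative queue and rejects all other customers. As $H\to\infty$, her balking cost divided by $DH$ tends to at most $(1-x)F_0+O(1)$. Indeed, the classes $g>J-h$ have total weight $O(J^{-3})$ and cost $O(J^3)$ per group. The remaining customers of level zero contribute at most $\sum_g\nu_gm_gh=O(1)$.

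For $w\ge1$, put $\beta_w=\sum_{u=1}^Jm_u\nu_{u+w}$. Since

$$\sum_{u\ge1}u\,\nu_{u+w}=\sum_{u\ge1}(u+w)^{-3}\le\frac1{2w^2},\tag{15}$$

we have $\beta_w=O(w^{-2})$. At most $xD\beta_w$ flexible customers of level $w$ arrive at any one time. The number sent to a queue when it is at level $w$ is therefore at most

$$a_w=\lceil x\beta_w(w+h+1)^3\rceil=x\beta_ww^3+O(1)=O(w).$$

The planner operates a queue of class $g$ as follows. In each unit interval that starts with $Y$ customers, including the new ones, she serves at rate $Y$ while the queue is nonempty. The interval costs at most $Y^2+Y$. Given $Y$, the number left over is $Z=(Y-P)^+$ with $P$ Poisson of mean $Y$, so $\mathbb EZ^2\le\mathbb EY$.

Let $A=O(g)$, with $A\ge1$, bound the number of new customers per interval. Since $A+\sqrt{3A}\le3A$, induction gives $\mathbb EZ^2\le3A$ in every interval. The interval at level $w$ thus has expected cost at most $a_w^2+O(g^{3/2})$. After level one, the planner clears the remainder with rates $\sqrt n$, at expected cost at most $2\,\mathbb EZ^2=O(g)$.

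A queue of class $g$ consequently costs at most $\sum_{w<g}a_w^2+O(g^{5/2})$. Weighting by $\bar\nu_g$, the planner's waiting and operating costs divided by $DH$ are at most

$$\sum_{w<J}w^{-3}a_w^2+O(1)\le x^2\sum_{w\ge1}w^3\beta_w^2+O(1).$$

*Step 4: the comparison.* Apply the Cauchy–Schwarz inequality, then (15) twice, and then (14):

$$\begin{aligned}
\sum_{w\ge1}w^3\beta_w^2
&\le\sum_{w\ge1}w^3\Big(\sum_{u\ge1}u\,\nu_{u+w}\Big)\Big(\sum_{u\le J}\frac{m_u^2}u\,\nu_{u+w}\Big)\\
&\le\frac12\sum_{u\le J}\frac{m_u^2}u\sum_{w\ge1}w\,\nu_{u+w}
\le\frac14\sum_{u\le J}\frac{m_u^2}{u^3}\le\frac{Q_0}4+O(1).
\end{aligned}$$

Therefore

$$\limsup_{H\to\infty}\frac{K^*}K\le\frac{(1-x)F_0+x^2Q_0/4+O(1)}{F_0+Q_0}.$$

As $J\to\infty$, the right side is at most $\max\{1-x,\,x^2/4\}+o(1)$. As $x\to2\sqrt2-2$, this maximum tends to $3-2\sqrt2=1/(3+2\sqrt2)$. This contradicts $\gamma'<3+2\sqrt2$. ∎

## 8 Conclusion and Extensions

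We have shown how far service rate control alone can regulate strategic customers when demand is unknown. For a Poisson queue with $c'(s)/s$ nondecreasing, the best cost ratio that holds for all waiting cost rates is $\gamma(c)$. When it is finite, policy (5) attains it in every equilibrium and at every level of information on the current queue length. For quadratic costs and nondecreasing policies, allowing parallel queues and arbitrary arrival times raises the best ratio from $(3+\sqrt5)/2$ to $3+2\sqrt2$.

Several questions remain open. We have approximated, but not identified, the best policy for a single known environment. When $c'(s)/s$ is not nondecreasing, our bounds differ by a factor of two. The lower bound for parallel queues uses unobservable queues, and we do not know whether full information permits a smaller constant there. Customers with different waiting cost rates would also need a new argument, since the queue length would no longer determine the current waiting cost.
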